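# Communication Complexity of Parallel Least Squares on Tiled Data Layouts: Bounds for All Algorithms and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data layouts for parallel Kaczmarz and Krylov solvers are chosen to minimize the communication volume $V$ of a matrix–vector product. This paper asks whether $V$ limits every solver. We consider least-squares problems, possibly rank-deficient, with condition number $\kappa$ and accuracy $\varepsilon\le 1/4$. The matrix is stored in square tiles, one copy of each, assigned to processors independently of the numerical values. At most $\Lambda$ processors share a row or column. Our lower bounds assume that $\kappa\ge C\ln\Lambda$ and that the tile size exceeds a fixed polynomial in $\Lambda\kappa/\varepsilon$ times the logarithm of the matrix size. They hold for all randomized algorithms, with unlimited local computation and unlimited rounds. If each tile row and tile column has a bounded number of tiles, every layout requires $\Omega(V\kappa\ln(1/\varepsilon))$ bits in the worst case. A rounded accelerated iteration matches this up to a constant for row partitions, and up to a factor $O(\ln\kappa)$ in general. For dense $n\times n$ matrices on $P$ processors, the equal row partition requires $\Theta(Pn\kappa\ln(1/\varepsilon))$ bits. Every load-balanced tiled layout requires $\Omega(\sqrt P\,n\kappa\ln(1/\varepsilon))$ bits, which a square processor grid attains up to a logarithmic factor.

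## 1 Introduction

Many computations in imaging, data fitting and differential equations reduce to a least-squares problem

$$\min_x |Ax-b|,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

whose matrix is spread over $P$ processors. Here $|\cdot|$ is the Euclidean norm.

Row-action methods go back to Kaczmarz [1]. Strohmer and Vershynin [2] analyzed random row selection, and Zouzias and Freris [3] added random column projections to handle inconsistent systems. Recently, Panchal and Behera [4] proposed the *Randomized Greedy Double Block Extended Kaczmarz (RGDBEK)* algorithm, with an implementation that partitions the rows among the processors. They attribute its loss of speedup beyond four processes to the two global reductions in each iteration, and they list the reduction of communication as future work. This raises a basic question: once the data have been laid out, how much communication does the best possible algorithm need?

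For the standard matrix–vector product, the cost is well understood. Çatalyürek and Aykanat [5] expressed it as a hypergraph cut $V$, and Vastenhouw and Bisseling [6] developed two-dimensional partitions that reduce this cut. An accelerated iteration needs $O(\kappa\ln(1/\varepsilon))$ products, and hence $O(V\kappa\ln(1/\varepsilon))$ words. The lower bounds of Irony et al. [7] and Ballard et al. [8] concern algorithms with a prescribed arithmetic structure. They do not cover arbitrary combinations of local solves, sketches and compressed messages.

Lower bounds for arbitrary protocols began with Tsitsiklis and Luo [9]. Alistarh and Korhonen [10] proved a bound of order roughly $Pn\ln(1/\varepsilon)$ and left the dependence on the condition number open. Vempala et al. [11] and Ghadiri et al. [12] gave bounds in terms of dimension, precision and $P$, and Dagan et al. [13] proved quadratic memory bounds for one-pass algorithms. A factor $\kappa$ is known in restricted models. Arjevani and Shamir [14] bounded the number of rounds under a span assumption and asked for assumption-free bounds. Dereziński et al. [15] and Shamir [16] proved that $\Omega(\kappa\ln(1/\varepsilon))$ matrix–vector queries are necessary. None of these results shows that the cost of the layout must be multiplied by the condition number.

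This paper makes the following contributions. The lower bounds in items 1–3 assume a fixed layout without replication, $\kappa\ge C\ln\Lambda$, and sufficiently large tiles, as specified in Theorem 5.3.

1. Every algorithm communicates at least a constant times $\kappa\ln(1/\varepsilon)$ times a robust version of $V$. For patterns with a bounded number of tiles per tile row and tile column, this is $\Omega(V\kappa\ln(1/\varepsilon))$ bits for every layout.
2. The equal row partition of a dense $n\times n$ matrix has complexity $\Theta(Pn\kappa\ln(1/\varepsilon))$, with absolute constants.
3. Every load-balanced tiled layout of a dense $n\times n$ matrix requires $\Omega(\sqrt P\,n\kappa\ln(1/\varepsilon))$ bits. The square grid is therefore optimal among these layouts, for all algorithms, up to a factor $O(\ln(P\kappa))$.

The proof bounds the growth of the Fisher information of a transcript. Fisher information was used for communication-limited estimation by Barnes et al. [17], and our recursion was suggested by the state evolution of vector approximate message passing [18]. We borrow Gaussian pinning from Eldan [19] and El Alaoui and Montanari [20]. The direct-sum method is that of Bar-Yossef et al. [21], and cutting a transcript by accumulated likelihood ratios follows Barak et al. [22]. The main new steps are Lemmas 4.3–4.5. The upper bound combines Nesterov's method [23] with the coding of differences, as in Li et al. [24].

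Section 2 defines the parallel architecture, and Section 3 gives the algorithm and its cost. Section 4 proves an information bound for one random block, and Section 5 transfers it to layouts. Section 6 gives applications, and Section 7 concludes.

## 2 Parallel Architecture

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

Divide the rows and the columns of $A$ into groups of $s$, so that $A$ consists of $s\times s$ tiles. A *layout* declares some tiles to be zero and assigns each remaining tile to one processor, its *owner*. From now on, "tile" means an assigned tile. Its entries are arbitrary real numbers. Let $A_p$ be $A$ with all entries not owned by processor $p$ replaced by zero.

A *line* is a tile row or a tile column. Suppose that every line has at most $\Delta$ tiles and at most $\Lambda$ owners, where $\Lambda\ge2$. Let $\lambda(e)$ be the number of owners of line $e$. For $\beta\ge1$, let $\lambda_\beta(e)$ be the least number of processors that together own all but fewer than $\Delta/\beta$ of its tiles. Define

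$$V=s\sum_e(\lambda(e)-1)_+,\qquad V_\beta=s\sum_e(\lambda_\beta(e)-1)_+ .$$

Thus $V$ is the usual communication volume [5, 6], $V_\beta\le V$, and $V_\Delta=V$.

Processor $p$ knows $A_p$. All processors know the layout, $b$, $\kappa$, $\varepsilon$ and a shared random string. They write bits on a common board, whose content is the *transcript*. The transcript and the random string determine who writes next. The writer may use any measurable function of what it knows. Each bit is charged once, however many processors read it. At the end, each entry $\hat x_j$ is output by a fixed owner of column $j$, or is zero if there is no owner.

A protocol *solves* (1) if

$$\mathbb P\big(|A(\hat x-A^\dagger b)|\le\varepsilon\big)\ge 2/3$$

whenever $|b|\le1$ and the nonzero singular values of $A$ lie in $[1/\kappa,1]$. Let $\mathrm{CC}$ be the least worst-case number of bits used by such a protocol.

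**Remark 2.1.** For a consistent system with $|b|=1$, this accuracy criterion is the stopping rule $\mathrm{RSE}\le\varepsilon^2$ of [4].

We use one coding fact. Suppose that everyone knows $v'\in\mathbb R^N$, and that each entry of $v$ is held by a specified processor. Then a rounding of $v$ to the grid $\eta\mathbb Z^N$ can be broadcast in

$$O\Big(N\ln\Big(2+\frac{|v-v'|^2}{N\eta^2}\Big)\Big)\ \text{bits}. \tag{2}$$

Indeed, an integer offset $i$ can be coded in $O(\ln(2+i^2))$ bits, and the logarithm is concave.

## 3 Proposed Algorithm

Call a row or column *shared* if it has at least two owners. Let $N_0\le2V$ count the pairs consisting of a shared row or column and one of its owners. If $N_0=0$, no communication is needed. Otherwise put

$$\mu=\frac1{\sqrt2\,\kappa},\qquad \omega=\frac{1-\mu}{1+\mu},\qquad \varrho=1-\frac\mu2,\qquad \eta_t^2=\frac{\mu\varrho^t}{N_0}.$$

In iteration $t$, numbers are rounded independently and without bias to adjacent multiples of $\eta_t$. They are coded by (2) relative to their previous values, initially zero.

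**Algorithm 1 (Rounded accelerated iteration).** Set $x_0=y_0=0$. For $t=0,\dots,T-1$:

1. For each shared row $i$, each owner $p$ broadcasts a rounding of $(A_py_t)_i$. The owners of each row form its entry of $r=\sum_pA_py_t-b$, using the rounded values on shared rows.
2. In the same way, the owners of each column form its entry of $g_t=\frac12\sum_pA_p^\top r$.
3. They set $x_{t+1}=y_t-g_t$ and $y_{t+1}=x_{t+1}+\omega(x_{t+1}-x_t)$.

Output $x_T$.

Let $H=A^\top A/2$ and $|v|_H^2=v^\top Hv$. Let $\bar x_t,\bar y_t$ be the projections of $x_t-A^\dagger b$ and $y_t-A^\dagger b$ onto the range of $H$. Define

$$\Phi_t=|\bar x_t|_H^2+|(1+\mu)\bar y_t-\bar x_t|^2,\qquad \Psi_t=|\bar x_t-\bar y_t|_H^2+|H\bar y_t|^2 .$$

We first prove a descent inequality and then count the bits.

**Lemma 3.1 (Descent inequality).** For $\kappa\ge2$,

$$\mathbb E\Phi_{t+1}\le(1-\mu)\mathbb E\Phi_t-\tfrac12\mathbb E\Psi_t+\mu\varrho^t .$$

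*Proof.* Write $x=\bar x_t$, $y=\bar y_t$, $z=(1+\mu)y-x$ and

$$w=y-(1-\mu)x=(1-\mu)z+\mu^2y.$$

Without rounding, the next values of $x$ and $z$ are $y-Hy$ and $w-Hy$. The nonzero eigenvalues of $H$ lie in $[\mu^2,1/2]$. Hence

$$|w|^2\le(1-\mu)|z|^2+\mu|y|_H^2,\qquad |y-Hy|_H^2\le|y|_H^2-\tfrac32|Hy|^2 .$$

Also $w^\top Hy=|y|_H^2-(1-\mu)x^\top Hy$. Combining these gives

$$|y-Hy|_H^2+|w-Hy|^2\le(1-\mu)\big(\Phi_t-|x-y|_H^2\big)-\tfrac12|Hy|^2 .$$

With rounding, $g_t=Hy+e_t$, where $e_t$ has conditional mean zero and $\mathbb E|e_t|^2\le N_0\eta_t^2/4$. This adds at most $\frac32\mathbb E|e_t|^2\le\mu\varrho^t$. ∎

**Theorem 3.2 (Cost of Algorithm 1).** For every layout, every tile size $s\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/4$,

a) $\mathrm{CC}\le CV\kappa\ln(1/\varepsilon)$ if no row is shared;

b) $\mathrm{CC}\le CV\kappa\ln(1/\varepsilon)\ln(\Delta\kappa)$ in general.

*Proof.* Since $\Phi_0\le1$, Lemma 3.1 gives

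$$\mathbb E\Phi_t\le2\varrho^t,\qquad \mathbb E\Psi_t\le6\varrho^t,\qquad \sum_{t<T}\varrho^{-t}\,\mathbb E\Psi_t\le C(1+\mu T).$$

Thus $T=\lceil C\kappa\ln(1/\varepsilon)\rceil$ iterations give the required accuracy with probability at least $0.9$. Let $v_t\in\mathbb R^{N_0}$ collect the numbers sent in iteration $t$, before rounding, and let $v_{-1}=0$.

a) Here $|v_0|\le1$. For $t\ge1$, we have $|v_t-v_{t-1}|\le|A(y_t-y_{t-1})|$ and $y_t-y_{t-1}=(y_t-x_t)-g_{t-1}$. Therefore

$$\mathbb E|v_t-v_{t-1}|^2\le C(\mathbb E\Psi_t+\mathbb E\Psi_{t-1}+\mu\varrho^t).$$

It follows that $\sum_{t<T}\mathbb E|v_t-v_{t-1}|^2/(\mu\varrho^t)\le CT$. By (2), the expected cost is $O(N_0T)$.

b) Since $x_{t+1}-x_t=\omega(x_t-x_{t-1})-g_t$, $\omega\le\varrho$ and $\mathbb E|g_t|^2\le C\varrho^t$, we have $\mathbb E|y_t-y_{t-1}|^2\le C\kappa^2\varrho^t$. Cauchy–Schwarz over the tiles of each line gives $\sum_p|A_pv|^2\le\Delta|v|^2$, and the same bound holds for the transposes. Hence $\mathbb E|v_t-v_{t-1}|^2\le C\Delta\kappa^2\varrho^t$, and the expected cost is $O(N_0T\ln(\Delta\kappa))$.

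In both cases, abort at ten times the bound on the expected cost. The success probability remains at least $0.8$. ∎

## 4 Information Cost of a Single Block

### 4.1 The Random Block

Fix integers $\lambda\ge2$, $k$ and $d$, and put $a=d/k$. We use two types of block, each with $0<\delta\le1/5$. They will model shared columns and shared rows.

| | Column type | Row type |
|---|---|---|
| $\lambda d$ | $(1+\delta)k$ | $(1-\delta)k$ |
| Space $\mathcal X$ | $\mathbb R^k$ | $\{(x_1,\dots,x_\lambda)\in(\mathbb R^k)^\lambda:\sum_px_p=0\}$ |
| $L_px$ | $x$ | $\sqrt{\lambda/(\lambda-1)}\;x_p$ |
| $\alpha$ | $a$ | $1-a$ |
| $\theta$ | $1$ | $-1/(\lambda-1)$ |
| $\rho$ | $\lambda$ | $\lambda/(\lambda-1)$ |

Let $N=\dim\mathcal X\ge k$. In both cases, direct computation gives

$$L_pL_p^\top=I,\qquad L_pL_q^\top=\theta I\quad(p\ne q),\qquad \sum_pL_p^\top L_p=\rho I,$$

and

$$\frac{\alpha\rho-1}{1-\alpha}\le3\delta,\qquad \frac1{1-\alpha}\le\frac{3\lambda}2,\qquad \frac{a\theta^2}{(1-\alpha)^2}\le\frac{12}\lambda. \tag{3}$$

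Let $x\in\mathcal X$ and $\zeta_1,\dots,\zeta_\lambda\in\mathbb R^k$ be standard Gaussian vectors. Let $\Pi_1,\dots,\Pi_\lambda$ be uniformly random orthogonal projections of rank $\alpha k$ on $\mathbb R^k$. All these objects are independent. For a noise level $\sigma\in(0,1)$, player $p$ receives

$$D_p=\big(\Pi_p,\ \Pi_p(L_px+\sigma\zeta_p)\big).$$

Write $D=(D_1,\dots,D_\lambda)$ and $M_p=\Pi_p-\alpha I$. Then $\operatorname{tr}M_p=0$ and $M_p=\pm(Q_p-aI)$, where $Q_p$ is a uniformly random projection of rank $d$.

The players must produce a transcript from which $x$ can be estimated. They may use independent private randomness. We first bound what limited information can reveal about a random projection.

**Lemma 4.1 (Projection lemma).** Let $Q$ be a uniformly random projection of rank $d$ on $\mathbb R^k$. Let $\Theta$ be a square-integrable $k\times k$ matrix determined by a random variable $Y$. Then

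$$\mathbb E\Big[\operatorname{tr}\big(\Theta(Q-aI)\big)-\|\Theta Q\|_F^2-2a\|\Theta\|_F^2\Big]\le\frac{I(Q;Y)}k. \tag{4}$$

Consequently,

$$\big|\mathbb E\operatorname{tr}\big(\Theta(Q-aI)\big)\big|\le\big(12\,\mathbb E\|\Theta\|_F^2\,I(Q;Y)/k\big)^{1/2}. \tag{5}$$

*Proof.* First fix $\Theta$, and put $B=(\Theta+\Theta^\top)/2-\Theta^\top\Theta$. Then

$$I-2B=\tfrac12I+2(\Theta-\tfrac12I)^\top(\Theta-\tfrac12I)\succeq\tfrac12I,\qquad I-2B\succeq I-\Theta-\Theta^\top .$$

For all real $t$, we have $\ln\max(\frac12,1+t)\ge t-t^2$. Monotonicity of eigenvalues therefore gives

$$\ln\det(I-2B)\ge-2\operatorname{tr}\Theta-4\|\Theta\|_F^2.$$

Realize $Q$ as the projection onto the row space of a standard Gaussian $d\times k$ matrix $G$. By rotation invariance, $\mathbb E[G^\top G\mid Q]=kQ$. Jensen's inequality yields

$$\mathbb Ee^{k\operatorname{tr}(BQ)}\le\mathbb Ee^{\operatorname{tr}(BG^\top G)}=\det(I-2B)^{-d/2}\le e^{d\operatorname{tr}\Theta+2d\|\Theta\|_F^2}.$$

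Thus $k$ times the bracket in (4) has exponential moment at most one when $Q$ is independent of $Y$. The Donsker–Varadhan inequality gives (4). Replacing $\Theta$ by $t\Theta$ and optimizing over $t\in\mathbb R$ gives (5). ∎

### 4.2 Metered Protocols

In this subsection there is no shared randomness. A protocol is a finite tree in which the probability of each bit depends only on the preceding transcript and the writer's data.

Call a protocol *metered with $J$ epochs* if the following conditions hold.

- Its transcript is divided into $J\ge1$ consecutive, possibly empty, epochs. The end of an epoch is determined by the bits written so far.
- A *reference rule*, depending only on the preceding transcript, assigns positive probabilities to the next bit.
- In each epoch, the product over the bits of player $p$ of the ratios of true to reference probabilities is at most $e^{\ell_p}$. Here $\ell_p\ge0$ is determined by the transcript at the end of the epoch, and

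$$\sum_p\ell_p\le\ell:=\lambda k/2400 .$$

Fix such a protocol, and let $\tau_j$ be the transcript after $j$ epochs. We write $O^*(X)$ for a quantity of absolute value at most $(\lambda J)^CX$. For random vectors, we write $\langle u,v\rangle=\mathbb E\,u^\top v$ and $\|u\|^2=\mathbb E|u|^2$.

The next lemma reveals part of the noise, for the analysis only.

**Lemma 4.2 (Pinning lemma).** One can write $\sigma\zeta_p=y_p+\varsigma z_p$ with a constant $\varsigma\in[\sigma/\sqrt2,\sigma]$ so that the following hold. The $z_p$ are standard Gaussian. The variables $x,y_p,z_p,\Pi_p$ are all independent, and the transcript depends on them only through $D$. If $\mathcal F_j$ is generated by $(x,y_1,\dots,y_\lambda,\tau_j)$, then

$$\mathbb E\|C_{p,j}\|_F^2=O^*(k),\qquad\text{where }C_{p,j}=\operatorname{Cov}(z_p\mid\mathcal F_j),\quad 0\le j\le J.$$

*Proof.* Let $Y_p(\gamma)=\gamma\zeta_p+B_p(\gamma)$, where the $B_p$ are independent Brownian motions. Let $\Sigma_{p,j}(\gamma)$ be the covariance of $\zeta_p$ given $x$, $\tau_j$ and all $Y_q(\gamma)$. Conditioning on the whole paths up to time $\gamma$ gives the same covariance. Hence $f(\gamma)=\mathbb E\operatorname{tr}\Sigma_{p,j}(\gamma)$ is nonincreasing and lies in $[0,k]$.

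The best linear estimate from the next increment of $Y_p$ gives

$$f(\gamma+t)\le\mathbb E\operatorname{tr}\big[\Sigma(I+t\Sigma)^{-1}\big],\qquad\Sigma=\Sigma_{p,j}(\gamma).$$

By monotone convergence, $-f'(\gamma)\ge\mathbb E\|\Sigma\|_F^2$ almost everywhere. So some $\gamma\in[0,1]$ satisfies

$$\sum_{p,j}\mathbb E\|\Sigma_{p,j}(\gamma)\|_F^2\le\lambda(J+1)k.$$

Take $y_p=\sigma Y_p(\gamma)/(1+\gamma)$ and $\varsigma=\sigma/\sqrt{1+\gamma}$. Then $C_{p,j}=(1+\gamma)\Sigma_{p,j}(\gamma)$. ∎

Put $u_{p,j}=\mathbb E[z_p\mid\mathcal F_j]$. We record three facts.

First, the probability of a transcript given $D$ is a product with one factor for each player. Hence the pairs $(\Pi_p,z_p)$ are independent given $\mathcal F_j$. In particular,

$$\langle u_{p,j},u_{q,j}\rangle=\langle z_p,z_q\rangle=0\quad(p\ne q),\qquad\langle L_qx,u_{p,j}\rangle=0\quad\text{for all }p,q. \tag{6}$$

Second, the conditional density of $z_p$ is proportional to $e^{-|z|^2/2}F(L_px+y_p+\varsigma z)$. Here $0\le F\le1$ is the factor of player $p$ averaged over $\Pi_p$. Changing variables and differentiating gives

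$$\varsigma\nabla_xu_{p,j}=(C_{p,j}-I)L_p. \tag{7}$$

For each transcript of positive probability, the normalizing constant is at least $e^{-O(1+|x|^2+|y_p|^2)}$. Thus $u_{p,j}$ and $C_{p,j}$ grow polynomially, which justifies the integrations by parts below.

Third, comparison with the reference rule gives $I(\Pi_p;\mathcal F_J)\le J\ell$. By (5), every $\mathcal F_J$-measurable matrix $\Theta$ satisfies

$$\mathbb E\operatorname{tr}(\Theta M_p)=O^*\big((\mathbb E\|\Theta\|_F^2)^{1/2}\big). \tag{8}$$

Now define

$$U_j=-\varsigma x+\sum_pL_p^\top u_{p,j},\qquad S_j=\frac{\|U_j\|^2}{\varsigma^2N},$$

$$c_{p,j}=-\varsigma L_px+\theta\sum_{q\ne p}u_{q,j},\qquad R_{p,j}=M_pc_{p,j}+(1-\alpha)u_{p,j}.$$

Then $L_pU_j=c_{p,j}+u_{p,j}$. By (6), $\|U_j\|^2=\varsigma^2N+\sum_p\|u_{p,j}\|^2$, and $S_0=1$.

The vector $U_j/\varsigma$ is the score of the posterior distribution of $x$, so $S_j$ is its Fisher information per coordinate. The vector $R_{p,j}$ will bound what player $p$ can add without hearing more from the others. Part b) below shows that these vectors are small, whatever the protocol has done.

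**Lemma 4.3 (Residual lemma).** The following hold.

a) $\langle L_px,R_{p,j}\rangle=0$, and $\langle u_{q,i},R_{p,j}\rangle=O^*(k^{1/2})$ for all $p,q$ and $i\le j$.

b) $\sum_p\|R_{p,j}\|^2=(1-\alpha)\big((\alpha\rho-1)\|U_j\|^2+\varsigma^2N\big)+O^*(k^{1/2})$.

c) Every estimate $\hat x$ determined by $\tau_j$ satisfies $\mathbb P(|\hat x-x|^2\le\sigma N)\le\sqrt{\sigma S_j}$.

*Proof.* Condition on the transcript and on all $y_q$, $\Pi_q$ and $L_qx+\varsigma z_q$. Then $x$ is Gaussian with score $Z/\varsigma$, where $Z=-\varsigma x+\sum_qL_q^\top z_q$. So for the vector fields $f$ used below,

$$\langle f,Z\rangle=-\varsigma\,\mathbb E\operatorname{div}_xf. \tag{9}$$

a) For $q\ne p$, we have $\mathbb E[z_q\mid\mathcal F_j,\Pi_p]=u_{q,j}$. Also $M_pz_p=(1-\alpha)z_p-(I-\Pi_p)z_p$. The last term has mean zero given $\mathcal F_j$, because the data do not depend on it. Hence every $\mathcal F_j$-measurable $h$ satisfies

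$$\langle h,R_{p,j}\rangle=\langle L_p^\top M_ph,Z\rangle .$$

For $h=L_px$, (9) gives $-\varsigma\,\mathbb E\operatorname{tr}M_p=0$. For $h=u_{q,i}$, (7) and (9) give $-\mathbb E\operatorname{tr}(M_pC_{q,i})$, multiplied by $\theta$ when $q\ne p$. This is $O^*(k^{1/2})$ by (8) and Lemma 4.2.

b) Omit the indices $p,j$. We have $M^2=(1-2\alpha)M+\alpha(1-\alpha)I$ and $\langle c,u\rangle=0$. Therefore

$$\|R-(1-\alpha)u\|^2=\|Mc\|^2=\alpha(1-\alpha)\|c\|^2+(1-2\alpha)\langle c,R\rangle .$$

By a), both $\langle c,R\rangle$ and $\langle u,R\rangle$ are $O^*(k^{1/2})$. Since $\|c\|^2=\|L_pU\|^2-\|u\|^2$, we obtain

$$\|R\|^2=(1-\alpha)\big(\alpha\|L_pU\|^2-\|u\|^2\big)+O^*(k^{1/2}).$$

Summing over $p$ gives the claim.

c) Let $t=\sqrt{\sigma N}$ and $f=(\hat x-x)\min(1,t/|\hat x-x|)$. This field is Lipschitz in $x$, and $|f|\le t$. Moreover, $-\operatorname{div}_xf$ is nonnegative and equals $N$ when $|\hat x-x|<t$. Since $\mathbb E[Z\mid\mathcal F_j]=U_j$, (9) gives

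$$\varsigma N\,\mathbb P(|\hat x-x|\le t)\le\langle f,U_j\rangle\le t\|U_j\|.$$

This is the claim. ∎

We must also control interaction inside an epoch. Fix $j<J$, omit this index, and use a prime for time $j+1$. Put

$$v_p=u_p'-u_p,\qquad w_p=\sum_{q\ne p}v_q,\qquad \bar M_p=\mathbb E[M_p\mid\mathcal F'].$$

The next lemma says that the response of player $p$ to the new vector $w_p$ must be paid for in the current epoch. Earlier messages cannot prepare it.

**Lemma 4.4 (Fresh query lemma).** For every $p$,

$$\|\bar M_pw_p\|^2\le\frac{12a}k\,\mathbb E\big[\ell_p|w_p|^2\big]+O^*(k^{9/10}).$$

*Proof.* Write $w=w_p$ and $Q=Q_p$. The sign of $M_p$ is irrelevant, so let $M=Q-aI$ and $\bar M=\mathbb E[M\mid\mathcal F']$. Put $\xi=\sum_{q\ne p}z_q$. Let $\bar\xi$ and $\Gamma$ be its mean and covariance given $\mathcal F$, and let $\Gamma'$ be its covariance given $\mathcal F'$.

By conditional independence, these quantities do not change if we also condition on $D_p$, and $w=\mathbb E[\xi-\bar\xi\mid\mathcal F',D_p]$. Hence

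$$\mathbb E[ww^\top\mid\mathcal F,D_p]\preceq\Gamma,\qquad \mathbb E\|\Gamma\|_F^2+\mathbb E\|\Gamma'\|_F^2=O^*(k). \tag{10}$$

*Step 1: a quadratic form.* We show that, with $t=\ell_p/k\in[0,\lambda]$,

$$\mathbb E[t\,w^\top Mw]=O^*(k^{3/4}). \tag{11}$$

Let $X=\xi^\top M\xi$. We have

$$\mathbb E[(\xi-\bar\xi)^\top M(\xi-\bar\xi)\mid\mathcal F',Q]=w^\top Mw+\operatorname{tr}(M\Gamma'),$$

$$\mathbb E[X\mid\mathcal F,Q]=\bar\xi^\top M\bar\xi+\operatorname{tr}(M\Gamma).$$

Since $t$ is $\mathcal F'$-measurable, the left side of (11) equals

$$\mathbb E\big[t(X-\mathbb E[X\mid\mathcal F,Q])\big]-2\,\mathbb E\big[t(\xi-\bar\xi)^\top M\bar\xi\big]+\mathbb E\operatorname{tr}\big(t(\Gamma-\Gamma')M\big).$$

Unconditionally, $\xi$ is an isotropic Gaussian vector independent of $M$, and $\operatorname{tr}M=0$. So $\mathbb EX^2=O^*(k)$, and the first term is $O^*(k^{1/2})$. Conditioning on $(\mathcal F,Q)$ bounds the absolute value of the second by $2\lambda\,\mathbb E[\|\Gamma\|_F^{1/2}|\bar\xi|]=O^*(k^{3/4})$. The third is $O^*(k^{1/2})$ by (8). This proves (11).

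*Step 2: independent continuations.* Define

$$\Omega=\mathbb E\big[|Qw|^2+2a|w|^2\,\big|\,\mathcal F'\big]+k^{9/10},\qquad g=\frac{\bar Mw}{2\Omega},\qquad \Xi=\Big(\frac{|\bar Mw|^2}{4\Omega}-\frac{\ell_p}k\Big)_+ .$$

Jensen's inequality gives $|\bar Mw|^2\le\Omega$. Thus $|g|^2\le k^{-9/10}$ and $\Xi\le1/4$. We show that $\mathbb E\,\Xi=O^*(k^{-1/5})$.

Let $\chi$ be the indicator of $\Xi>0$. Given $(\mathcal F,D_p)$, draw $K=\lceil k^{1/5}\rceil$ independent copies of the epoch's transcript, with corresponding $\chi^i,g^i,w^i$. Let $Y^i$ be the $i$th copy if $\chi^i=1$, and a blank symbol otherwise.

Consider the law of the epoch in which player $p$ follows the reference rule and the other players' data have their conditional law given $\mathcal F$. The true law given $(\mathcal F,D_p)$ has density at most $e^{\ell_p}$ with respect to it. Mixing this reference law equally with the blank symbol shows that

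$$I(D_p;Y^i\mid\mathcal F)\le\mathbb E[\chi\ell_p]+\ln2 .$$

The copies are conditionally independent, so

$$I(Q;\mathcal F,Y^1,\dots,Y^K)\le J\ell+K\big(\mathbb E[\chi\ell_p]+1\big).$$

Apply (4) to $\Theta=\sum_i\chi^ig^i(w^i)^\top$. The terms involving only one copy contribute

$$K\,\mathbb E\Big[\chi\big(g^\top Mw-|g|^2(|Qw|^2+2a|w|^2)\big)\Big]\ge K\,\mathbb E\Big[\chi\frac{|\bar Mw|^2}{4\Omega}\Big].$$

A term involving two different copies has absolute value at most $k^{-9/10}|(w^i)^\top(Q+2aI)w^l|$. By (10), the last factor has conditional second moment at most $9\|\Gamma\|_F^2$. So the term has expectation $O^*(k^{-2/5})$. Therefore

$$K\,\mathbb E\,\Xi\le\frac{J\ell+K}k+O^*(K^2k^{-2/5}),$$

which gives $\mathbb E\,\Xi=O^*(k^{-1/5})$.

*Step 3: conclusion.* We have $|\bar Mw|^2\le4\Omega(\ell_p/k+\Xi)$. Jensen's inequality gives $\mathbb E\,\Omega^2=O^*(k^2)$. By Cauchy–Schwarz and Step 2, $\mathbb E[\Omega\,\Xi]=O^*(k^{9/10})$. Finally, $|Qw|^2+2a|w|^2=3a|w|^2+w^\top Mw$, so (11) gives

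$$\mathbb E[\Omega\ell_p/k]=\frac{3a}k\,\mathbb E\big[\ell_p|w|^2\big]+O^*(k^{9/10}).$$

The lemma follows. ∎

**Lemma 4.5 (Epoch inequality).** For $0\le j<J$,

$$S_{j+1}\le(1+12\delta)S_j+6\lambda+O^*(\sigma^{-2}k^{-1/10}).$$

*Proof.* The $u_{p,j}$ are martingales in $j$. By (6), the $v_p$ are mutually orthogonal, and

$$G:=\|U'\|^2-\|U\|^2=\sum_p\|v_p\|^2.$$

We have $R_p'-R_p=\theta M_pw_p+(1-\alpha)v_p$. Take the inner product with $v_p$ and use Lemma 4.3 a) for $\langle v_p,R_p'\rangle$. This gives

$$(1-\alpha)\|v_p\|^2\le\|v_p\|\big(\|R_p\|+|\theta|\,\|\bar M_pw_p\|\big)+O^*(k^{1/2}).$$

By the arithmetic–geometric mean inequality,

$$(1-\alpha)^2G\le2\sum_p\|R_p\|^2+2\theta^2\sum_p\|\bar M_pw_p\|^2+O^*(k^{1/2}).$$

Since $|w_p|^2\le2|\sum_qv_q|^2+2|v_p|^2$ and $\sum_p\ell_p\le\ell$, we have $\sum_p\mathbb E[\ell_p|w_p|^2]\le4\ell G$. Lemmas 4.3 b) and 4.4, together with (3), now give

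$$G\le6\delta\|U\|^2+3\lambda\varsigma^2N+\frac{1152\,\ell}{\lambda k}\,G+O^*(k^{9/10}).$$

The coefficient of $G$ on the right is less than $1/2$. Rearrange and divide by $\varsigma^2N\ge\sigma^2k/2$. ∎

### 4.3 Arbitrary Protocols

The next theorem allows the transcript to be exponentially long in $k$. This is needed because one transcript will serve many blocks.

**Theorem 4.6 (Information cost of a block).** There is an absolute constant $C_0$ with the following property. Let $\sigma\le(\delta/\lambda)^5$ and $k\ge\sigma^{-C_0}$. Consider a protocol with private randomness and shared randomness $\mathcal R$, both independent of the block. Suppose that its transcript $\tau$ has at most $T$ bits, where $T\ge2$ and $\ln(2T)\le k/12000$. If $(\tau,\mathcal R)$ determines an estimate with $\mathbb P(|\hat x-x|^2\le\sigma N)\ge1/2$, then

$$I(D;\tau\mid\mathcal R)\ge c\,\frac{\lambda k}\delta\,\ln\frac1\sigma .$$

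*Proof.* Fix $\mathcal R$ and put $\vartheta=k/12000$. Give each bit the reference probability

$$(1-1/T)\,\mathbb P(\text{bit}\mid\text{earlier bits})+1/(2T).$$

The *charge* of a bit is the logarithm of the ratio of its true probability, given the writer's data and the earlier bits, to its reference probability. Each charge is at most $\ln(2T)\le\vartheta$. The expected total charge is at most $I(D;\tau)+2$.

We add flags to the protocol. Each player keeps the sum of its own charges. After each of its bits, it writes a flag indicating whether this sum exceeds $\vartheta$. If so, it resets the sum to zero. An epoch ends after $\lambda$ raised flags or at the end of the protocol, and all sums are then reset. The law of the original bits is unchanged.

Give a raised flag the reference probability $1/(2T)$. The unraised flags contribute at most $1$ in total to the logarithm of the likelihood ratio. Hence a player that raises $F_p$ flags in an epoch satisfies the metering condition with $\ell_p=(3F_p+2)\vartheta$. These numbers sum to at most $5\lambda\vartheta=\ell$.

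Let $F$ be the total number of raised flags. The resets divide the charges into at most $2F+\lambda$ segments, of which $F$ have sum greater than $\vartheta$. Given $D$ and the past, the exponential of minus the running sum in a segment is a nonnegative supermartingale starting at one. So the final sum is below $-t$ with probability at most $e^{-t}$, and its negative part has conditional expectation at most one. Consequently,

$$I(D;\tau)+2\ge(\vartheta-2)\,\mathbb EF-\lambda. \tag{12}$$

Stop the flagged protocol after $J=\lfloor\ln(1/\sigma)/(48\delta)\rfloor\ge1$ epochs. Both $\lambda$ and $J$ are at most $1/\sigma$. For large $C_0$, the error term in Lemma 4.5 is therefore at most one. Iterating that lemma gives

$$S_J\le\frac\lambda\delta\,e^{12\delta J}\le\sigma^{-1/2}.$$

By Lemma 4.3 c), the protocol finishes within $J$ epochs and succeeds with probability at most $\sigma^{1/4}\le1/4$.

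Now average over $\mathcal R$. With probability at least $1/4$, the protocol is unfinished after $J$ epochs, so $\mathbb EF\ge\lambda J/4$. Substituting into the average of (12) completes the proof. ∎

## 5 Lower Bound for Tiled Layouts

We first pack disjoint blocks into a layout. We then turn a least-squares solver into an estimator for these blocks.

A *column slot* with $\lambda$ players consists of $2\lambda d$ columns, $\lambda$ distinct processors, and $\lambda$ disjoint sets of $d$ rows. The $p$th processor must own all entries in the $p$th set of rows and these columns. A *row slot* is defined with rows and columns exchanged.

**Lemma 5.1 (Packing lemma).** Let $s\ge2\beta\Lambda d$. The layout contains slots $g$, all of one type, with $2\le\lambda_g\le\Lambda$ players, disjoint row sets and disjoint column sets, such that

$$\sum_g\lambda_g^2d\ge V_\beta/(8\beta).$$

*Proof.* By symmetry, assume that the tile columns contribute at least half of $V_\beta$. Join a matrix row to a pair $(e,p)$ if it passes through a tile of tile column $e$ owned by $p$. Give each such edge weight $1/\Delta$. Each row has total weight at most one. A pair with $n_{e,p}$ tiles has total weight $n_{e,p}s/\Delta$. By integrality of flows, we can assign $\lfloor n_{e,p}s/\Delta\rfloor$ adjacent rows to every pair, using no row twice. Cut these rows into bundles of $d$.

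Fix a tile column $e$ with $\lambda=\lambda_\beta(e)\ge2$. Any $\lambda-1$ processors miss at least $\Delta/\beta$ of its tiles. So the remaining processors hold at least $s/(\beta d)-\Lambda\ge s/(2\beta d)$ bundles.

Put $t=\lfloor s/(2\beta\lambda d)\rfloor\ge1$. We can select $\lambda t$ bundles with at most $t$ from each processor. This is clear if $\lambda$ processors have at least $t$ bundles each. Otherwise, the processors with fewer than $t$ bundles together hold at least $\lambda t$.

List the selected bundles by processor, and deal them cyclically into $t$ groups. Each group has $\lambda$ distinct processors. Give it $2\lambda d$ columns of $e$, which is possible because $2\lambda dt\le s$. These slots contribute $t\lambda^2d\ge s\lambda/(4\beta)$. Sum over $e$. ∎

Now let $\kappa\ge1005$ and $d\ge C\kappa^2\ln(\Lambda(m+n))$. For each slot, choose an integer $k_g$ such that the block of its type has $\delta_g\in[200/\kappa,201/\kappa]$. Then $\lambda_gd/2\le k_g\le2\lambda_gd$, and

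$$W:=\sum_g\lambda_gk_g\ge V_\beta/(16\beta). \tag{13}$$

Give the players of each slot the data $D^g$ of an independent block, with hidden vector $x^g$ and a common noise level $\sigma$.

**Lemma 5.2 (Refinement lemma).** Let $\varepsilon\le1/4$, let $r\ge1$ be an integer, and let $\sigma=\varepsilon(3\varepsilon)^r$. There is a protocol of length

$$T\le Cr\big(\mathrm{CC}+W\ln(\Lambda\kappa/\varepsilon)\big)$$

whose transcript determines estimates that satisfy, with probability at least $0.9$,

$$\sum_g|\hat x^g-x^g|^2\le C\Lambda\kappa^2\varepsilon^{-2}\sigma^2W .$$

*Proof.* *Step 1: the least-squares problem.* In a column slot, player $p$ uses an orthonormal basis of the range of $\Pi_p$ as its $d$ rows, supported on $k_g$ of the columns. Its right-hand side consists of the coordinates of $\Pi_p(x^g+\sigma\zeta_p)$ in this basis. On these columns, put $\xi^\circ=x^g$.

In a row slot, player $p$ uses an orthonormal basis $E_p$ of $\ker\Pi_p$ as its $d$ columns, supported on $k_g$ of the rows. It holds the summand $\Pi_p(L_px^g+\sigma\zeta_p)$ of the right-hand side. On its columns, put $\xi^\circ=-E_p^\top L_px^g$.

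Set all other entries to zero, and divide the matrix and the right-hand side by $15$. We ignore the zero columns from now on. Let $b_p$ be the vector held by processor $p$, and let $b=\sum_pb_p$. In a row slot, the vector $b_p-A_p\xi^\circ$ equals

$$(L_px^g+\sigma\Pi_p\zeta_p)/15, \tag{14}$$

and $\sum_pL_px^g=0$. So for both types, $b-A\xi^\circ$ consists only of noise.

*Step 2: conditioning.* We use the following standard estimate [25, Theorem II.13]. For a standard Gaussian $n_1\times n_2$ matrix, each of the events

$$s_{\min}<|\sqrt{n_1}-\sqrt{n_2}|-t,\qquad s_{\max}>\sqrt{n_1}+\sqrt{n_2}+t$$

has probability at most $e^{-t^2/2}$.

Before scaling, a block has the singular values of the stack of the matrices $(G_pG_p^\top)^{-1/2}G_p$, where the $G_p$ are independent Gaussian $d\times k$ matrices. Take $t=\delta\sqrt k/10$. Outside an event of probability $(\lambda+2)e^{-\delta^2k/200}$, the stack of the $G_p$ has singular values in $[\delta\sqrt k/3,\,3\sqrt k]$, and each $G_p$ has singular values in $[\sqrt k/5,\,3\sqrt k]$. The block then has singular values in $[\delta/9,15]$.

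Put $\nu=100\sqrt{\Lambda W}$. By a union bound and Markov's inequality, with probability at least $0.99$ the singular values of $A$ lie in $[1/\kappa,1]$ and

$$\sum_p|b_p|^2+\sum_{g,p}|\zeta_p^g|^2\le2500W.$$

On this event, $|b|\le\nu/2$, $|b-A\xi^\circ|\le\sigma\nu$, and $\sum_p|A_p\psi|^2\le|\psi|^2$ for all $\psi$. We analyze the protocol on this event. In all cases it is cut off at $T$ bits.

*Step 3: refinement.* Let $\nu_i=(3\varepsilon)^i\nu$. At stage $i$, the board holds a vector $\xi_i$ and roundings of all the vectors $b_p-A_p\xi_i$. Their combined rounding error has norm at most $\varepsilon\nu_i/(10\sqrt\Lambda)$. Hence their sum $\hat r_i$ is within $\varepsilon\nu_i/10$ of $b-A\xi_i$. We maintain $|\hat r_i|\le\nu_i$. By (2), stage $0$, with $\xi_0=0$, costs $O(W\ln(\Lambda/\varepsilon))$ bits.

To advance, run an optimal solver on $\hat r_i/\nu_i$ with fresh randomness, and multiply its output by $\nu_i$ to obtain $\psi$. If the solver succeeds, then $|\psi|\le2\kappa\nu_i$. Broadcast $\psi$ to accuracy $\varepsilon\nu_i/10$. Abandon the attempt if its code is too long for this norm bound, or if the broadcast vector has norm above $3\kappa\nu_i$. Otherwise add it to $\xi_i$, broadcast the new residual summands, and accept if $|\hat r_{i+1}|\le\nu_{i+1}$.

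By (2), an attempt costs $\mathrm{CC}+O(W\ln(\Lambda\kappa/\varepsilon))$ bits. If the solver succeeds and $i<r$, then

$$|\hat r_{i+1}|\le\sigma\nu+1.3\,\varepsilon\nu_i\le\nu_{i+1}.$$

So the expected number of attempts to reach stage $r$ is at most $3r/2$. With probability at least $0.98$, $100r$ attempts suffice.

At stage $r$, we have $|\xi_r-\xi^\circ|\le3\kappa\sigma\nu/\varepsilon$. For column slots, this gives the estimates directly. For row slots, (14) shows that $15$ times the broadcast summands approximate the vectors $L_px^g$ with combined error $O(\kappa\sigma\nu/\varepsilon)$. We recover the estimates from $x^g=\rho^{-1}\sum_pL_p^\top L_px^g$, which does not increase the error. ∎

We can now prove the main theorem.

**Theorem 5.3 (Communication lower bound).** There are absolute constants $c,C>0$ such that the following holds. Let $0<\varepsilon\le1/4$, $\beta\ge1$ and $\kappa\ge C\ln\Lambda$. Every layout with tile size

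$$s\ge\beta\,(\Lambda\kappa/\varepsilon)^C\ln(m+n)$$

satisfies

$$\mathrm{CC}\ge\frac c\beta\,V_\beta\,\kappa\ln\frac1\varepsilon .$$

*Proof.* We may assume $V_\beta>0$. Let $r\ge1$ be the least integer for which $\sigma=\varepsilon(3\varepsilon)^r\le(\varepsilon/(\Lambda\kappa))^5$. Then

$$\sigma\ge(\varepsilon/(\Lambda\kappa))^6,\qquad \ln(1/\sigma)\ge\tfrac r5\ln(1/\varepsilon).$$

Take $d=\lceil(\Lambda\kappa/\varepsilon)^{C_1}\ln(m+n)\rceil$ with $C_1$ large, and then take $C$ larger. Lemmas 5.1 and 5.2 apply.

By (13), we may assume $\mathrm{CC}\le W\kappa\ln(1/\varepsilon)$. Since $W\le\Lambda(m+n)$ and $k_g\ge d$, every block then satisfies the conditions of Theorem 4.6 on $\sigma$, $k$ and $T$.

Say that block $g$ *fails* if $|\hat x^g-x^g|^2>\sigma N_g$, where $N_g\ge k_g$ is the dimension of $x^g$. Give it weight $\lambda_gk_g$. On the event of Lemma 5.2, the failing blocks have total weight at most

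$$O(\Lambda^2\kappa^2\varepsilon^{-2}\sigma W)\le W/10.$$

So the expected failing weight is at most $W/5$. Call a block *good* if it fails with probability at most $1/2$. The good blocks have total weight at least $W/2$.

Let $X$ be the collection of all hidden vectors, and let $X^{-g}$ omit $x^g$. Given $X^{-g}$, the data of the other blocks are independent across processors and independent of block $g$. For block $g$, we may therefore regard $X^{-g}$ as shared randomness and those data as private randomness. Its first player simulates the processors outside the slot.

In the following, all information quantities are also conditioned on the shared random string. For good $g$, Theorem 4.6 and the chain rule give

$$c\kappa\lambda_gk_g\ln(1/\sigma)\le I(D^g;\tau\mid X^{-g})\le I(x^g;\tau\mid X^{-g})+I(D^g;\tau\mid X).$$

By data processing and the capacity of the Gaussian channel,

$$I(x^g;\tau\mid X^{-g})\le I(x^g;D^g)\le\tfrac12\lambda_gk_g\ln(1+\sigma^{-2}).$$

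This term is absorbed because $\kappa$ exceeds a large constant. The $D^g$ are independent given $X$, so

$$T\ln2\ge\sum_gI(D^g;\tau\mid X)\ge c\kappa W\ln(1/\sigma)\ge c\,r\kappa W\ln(1/\varepsilon).$$

Comparing with the length in Lemma 5.2, we obtain

$$\mathrm{CC}\ge c\kappa W\ln(1/\varepsilon)-O\big(W\ln(\Lambda\kappa/\varepsilon)\big).$$

Since $\kappa\ge C\ln\Lambda$, the second term is at most half of the first. Equation (13) completes the proof. ∎

## 6 Applications

### 6.1 Block-Sparse Patterns

Patterns with a bounded number of tiles per line arise, for example, in high-order discontinuous finite element methods. Since $V_\Delta=V$, Theorems 3.2 and 5.3 give the following.

**Corollary 6.1.** Under the hypotheses of Theorem 5.3 with $\beta=\Delta$, every layout satisfies

$$\frac c\Delta\,V\kappa\ln\frac1\varepsilon\le\mathrm{CC}\le CV\kappa\ln\frac1\varepsilon\,\ln(\Delta\kappa).$$

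If no row is shared, the factor $\ln(\Delta\kappa)$ can be omitted.

For bounded $\Delta$, a tiled row partition that minimizes the hypergraph cut therefore minimizes, up to a constant, the communication of the best possible solver. The number of processors is unrestricted. For fixed $\kappa$ and $\varepsilon$, the corollary applies to matrices with $O(\ln(m+n))$ nonzero entries per row.

**Remark 6.2.** The bound is a worst case over the values allowed by the pattern. A particular differential operator may admit a cheaper solver.

### 6.2 Row Partitions

The implementation in [4] divides the rows so that the numbers of nonzero entries are balanced. For a dense matrix, this is the equal row partition.

**Corollary 6.3.** Let $P\ge2$ divide $n$, and give each processor $n/P$ rows of a dense $n\times n$ matrix. If $0<\varepsilon\le1/4$, $\kappa\ge C\ln P$ and $n\ge(P\kappa/\varepsilon)^C$, then

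$$\mathrm{CC}=\Theta\big(Pn\kappa\ln(1/\varepsilon)\big).$$

*Proof.* Take $s=n/P$ and $\Delta=\Lambda=P$. Then $V=(P-1)n$ and $V_2=\lfloor P/2\rfloor n$. Apply Theorem 3.2 a), and Theorem 5.3 with $\beta=2$. ∎

In this regime, no redesign of the column projections, the local solves or the order of communication can remove the factor $P$ from the total number of bits.

### 6.3 Load-Balanced Layouts

A different layout does help. The next result limits the gain, using a rectangle count of the kind found in [7].

**Corollary 6.4.** Consider any layout of a dense $n\times n$ matrix in which each processor owns at most a fraction $\phi\le1/2$ of the tiles. Under the hypotheses of Theorem 5.3 with $\beta=16$,

$$\mathrm{CC}\ge c\,\frac n{\sqrt\phi}\,\kappa\ln\frac1\varepsilon .$$

For $\phi=1/P$, a $\sqrt P\times\sqrt P$ grid, when $\sqrt P$ is an integer dividing $n$, attains this bound up to a factor $O(\ln(P\kappa))$.

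*Proof.* Let $\Delta=n/s$ and $j=\max(1,\lfloor1/(2\sqrt\phi)\rfloor)$. For each line, choose $j$ processors that own the most tiles in it. Suppose that $p$ is chosen for $r_p$ tile rows and $c_p$ tile columns. The number of tiles whose owner is chosen for both of their lines is at most

$$\sum_p\min(\phi\Delta^2,r_pc_p)\le\Delta\sqrt\phi\sum_p\sqrt{r_pc_p}\le j\sqrt\phi\,\Delta^2\le\tfrac34\Delta^2 .$$

So at least $\Delta^2/4$ tiles are missed in one of their lines. Lines that miss fewer than $\Delta/16$ tiles account for at most $\Delta^2/8$ of them. Hence at least $\Delta/8$ lines have $\lambda_{16}(e)\ge j+1$, and

$$V_{16}\ge\frac{nj}8\ge\frac n{32\sqrt\phi}.$$

Theorem 5.3 gives the lower bound. The grid has $V=2(\sqrt P-1)n$ and $\Delta=\sqrt P$, so Theorem 3.2 b) gives the upper bound. ∎

## 7 Conclusions

For large tiles and $\kappa\ge C\ln\Lambda$, we have shown that a robust version of the matrix–vector communication volume must be paid $\Omega(\kappa\ln(1/\varepsilon))$ times by every least-squares algorithm in the worst case. For row partitions of bounded-degree tile patterns, and for equal row partitions of dense matrices, this determines the number of bits up to a constant. For dense matrices, it also shows that the best load-balanced tiled layout saves a factor $\sqrt P$ over the row partition, up to a logarithmic factor.

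Several cases remain open. The polynomial in the tile-size condition is large and has not been optimized. The proof does not cover entrywise random sparsity patterns such as those tested in [4], replicated data, or layouts chosen after inspecting the numerical values. The hard instances are built from rectangular least-squares blocks, so the same bounds are not established for nonsingular square systems. Finally, a gap remains between the two bounds for layouts in which $V_\beta/\beta$ is much smaller than $V$ for every $\beta$.
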